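# Sketched Bregman Projection Methods for Linear Systems with Typical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear rate of the sketched Bregman projection (SBP) method involves a spectral constant, which is explicit, and an error bound constant, whose existence is usually assumed. We ask how large the second constant is for a typical right-hand side. For every strongly convex generating function and every matrix, an error bound holds for almost every right-hand side, and SBP is then asymptotically a sketch-and-project method. Our main result is a sharp bound on the distribution of the constant under a Gaussian perturbation of the data. It holds for every Lipschitz regularizer and does not involve the matrix. For polyhedral seminorms it is attained by the identity matrix, which is therefore the worst case. We deduce polynomial smoothed complexity for all the usual sampling rules. For the sparse Kaczmarz method, this removes the dependence on the worst column submatrix, and the resulting iteration bound is tight up to a logarithm.

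## 1 Introduction

The randomized Kaczmarz method [2] solves a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$

by projecting onto one equation at a time. Sketch-and-project [3, 4] replaces the equation by a sketched system and projects in a norm $\|\cdot\|_B$. Yuan, Zhang, Wang and Zhang [1] replace this norm by the Bregman distance of a $\mu$-strongly convex function $f$. Their SBP method reads

$$x^{k+1}=\arg\min_x D_f^{z^k}(x^k,x)\quad\text{subject to}\quad S_{i_k}^\top Ax=S_{i_k}^\top b,\tag{1.2}$$

where $z^k\in\partial f(x^k)$. It approximates the solution $\bar x$ of (1.1) that minimizes $f$. The rates in [1] have the form $1-\mu\gamma\sigma^2/(2\|A\|^2)$. Here $\sigma^2$ is a spectral constant of the sampling rule, and $\gamma$ is the constant in the error bound

$$\gamma\, D_f^{z}(x,\bar x)\le\|Ax-b\|^2.\tag{1.3}$$

For general $f$, the bound (1.3) is derived from calmness and linear regularity assumptions [5], which give no value for $\gamma$. Later work continues to rest on this bound [7, 8, 9]. For the sparse Kaczmarz function $f(x)=\frac12\|x\|^2+\lambda\|x\|_1$, there is an explicit value [5, 6]:

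$$\gamma=\tilde\sigma_{\min}^2(A)\,\frac{|\bar x|_{\min}}{|\bar x|_{\min}+2\lambda}.\tag{1.4}$$

Here $|\bar x|_{\min}$ is the smallest nonzero modulus of an entry of $\bar x$, and $\tilde\sigma_{\min}(A)$ is the smallest nonzero singular value of any column submatrix. Both can be arbitrarily small when $A$ is well conditioned.

Thus $\gamma$ is the price of passing from a $B$-norm to a general geometry. *How high is this price for a typical right-hand side, and which matrix makes it highest?*

We measure it by a growth constant $\Theta$, which equals $1$ in the Euclidean case and gives SBP the rate $1-\mu\sigma^2/(4\Theta)$. Let $f=\frac12\|\cdot\|^2+\psi$, where $\psi$ is convex and $1$-Lipschitz for a seminorm $N$. Let $b=A(x^\circ+\rho\omega)$, where $x^\circ$ is arbitrary and $\omega$ is standard Gaussian. Theorem 4.2 gives, for every $A$,

$$\mathbb P(\Theta>1+t)\le\frac{2\,\mathbb EN(\omega)}{\rho t}.$$

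In its exact form, the theorem says that for polyhedral $N$ the constant $\Theta$ is stochastically largest when $A=I$, $\psi=N$ and $x^\circ=0$. For sparse Kaczmarz, $\Theta$ is therefore stochastically dominated by $1+\lambda/(\rho\min_j|\omega_j|)$, whatever the matrix. Such perturbations destroy exact sparsity, so we also treat sparse vectors with random nonzero entries (Theorem 5.2).

It is known qualitatively that almost every linear perturbation of a convex problem is nondegenerate [10, 11]. Our Theorem 4.1 is of this kind and is a short deduction from Alexandrov's theorem. The closest quantitative results we know are the smoothed analysis [12] of first-order methods for matrix games in [13] and the probabilistic analysis of linear programs in [14]. Both concern polyhedral problems and randomize the matrix. Here the matrix is arbitrary and $f$ need not be polyhedral. Our main tool, the sliding of paraboloids, comes from elliptic equations [15, 16], where tail bounds with dimension-dependent constants are classical. What we add is an exact Gaussian form of the estimate, its extremal case, and its consequences for SBP.

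Section 2 fixes the notation, and Section 3 relates the rate of SBP to $\Theta$. Section 4 contains the main results. Section 5 applies them to particular generating functions, Section 6 proves a lower bound on the iteration count, and Section 7 concludes.

## 2 Preliminaries

Let $V=\mathcal R(A^\top)$, and let $P$ be the orthogonal projector onto $V$. For $b\in\mathcal R(A)$ put $c=A^\dagger b$, so that (1.1) reads $Px=c$. We write $\|v\|_M^2=\langle v,Mv\rangle$, and $\omega$ always denotes a standard Gaussian vector.

### 2.1 Bregman distance and projection

Let $f:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex. Then $\nabla f^*$ is $1/\mu$-Lipschitz. The Bregman distance is $D_f^z(x,y)=f(y)-f(x)-\langle z,y-x\rangle$ for $z\in\partial f(x)$.

For $z\in V$ we write $x=\nabla f^*(z)$ and $e=P(x-\bar x)$, and we set

$$h(z):=D_f^z(x,\bar x)=f^*(z)-\langle z,\bar x\rangle+f(\bar x).$$

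The function $h$ is convex on $V$, its gradient is $e$, and $h(z)\ge\frac\mu2\|x-\bar x\|^2$.

The value function $F(u)=\min\{f(x):Px=u\}$ is finite and $\mu$-strongly convex on $V$. Its conjugate is the restriction of $f^*$ to $V$. Hence $z\in\partial F(c+e)$, and

$$h(z)=\sup_{d\in V}\{\langle z,d\rangle-F(c+d)+F(c)\}.\tag{2.1}$$

The zero set of $h$ is $\mathcal Z=\partial F(c)=\partial f(\bar x)\cap V\ne\emptyset$.

### 2.2 Sketching

Given sketching matrices $S_1,\dots,S_q$, let $Z_i$ be the orthogonal projector onto $V_i=\mathcal R(A^\top S_i)$. The sketched loss of [1] is $g_i(x)=\|Z_i(x-\bar x)\|^2=\|Z_ie\|^2$. We make the usual exactness assumption $V_1+\dots+V_q=V$.

## 3 The SBP method and its growth constant

### 3.1 The SBP method

Starting from $z^0\in V$, the iteration (1.2) is

$$z^{k+1}\in\arg\min\{h(z):z\in z^k+V_{i_k}\},\qquad x^{k+1}=\nabla f^*(z^{k+1}).$$

Put $D_k=h(z^k)$. Comparing $z^{k+1}$ with the inexact step $z^k-\mu Z_{i_k}e^k$ gives the descent inequality of [1],

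$$D_{k+1}\le D_k-\tfrac\mu2\, g_{i_k}(x^k).\tag{3.1}$$

All our rate bounds use only (3.1), so they also hold for the inexact step.

**Definition 3.1.** The *growth constant* $\Theta\in(0,\infty]$ is the least number such that $\operatorname{dist}(z,\mathcal Z)^2\le2\Theta\, h(z)$ for all $z\in V$.

By convexity, $h(z)\le\|e\|\operatorname{dist}(z,\mathcal Z)$. Therefore

$$h(z)\le2\Theta\|e\|^2,\tag{3.2}$$

and (1.3) holds with $\gamma=1/(2\Theta\|A^\dagger\|^2)$. We shall bound $\Theta$ by touching $F$ from above with a paraboloid.

**Lemma 3.1.** *Let $M$ be positive definite on $V$. Suppose that, for some $\bar z\in V$,*

$$F(c+d)\le F(c)+\langle\bar z,d\rangle+\tfrac12\|d\|_M^2\qquad\text{for all }d\in V.\tag{3.3}$$

*Then $\mathcal Z=\{\bar z\}$, and for all $z\in V$,*

$$\tfrac12\|z-\bar z\|_{M^{-1}}^2\le h(z)\le2\|e\|_M^2.$$

*If $\mathcal Z$ is a singleton, then $\Theta\le t$ if and only if (3.3) holds with $M=tI$.*

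*Proof.* Inserting (3.3) in (2.1) gives the lower bound, which forces $\mathcal Z=\{\bar z\}$. Then
$$h(z)\le\langle e,z-\bar z\rangle\le\|e\|_M\sqrt{2h(z)},$$
which is the upper bound. The last statement follows because conjugating the lower bound returns (3.3). ∎

### 3.2 The sampling rules

We say that a rule has *spectral constant* $\sigma^2>0$ if

$$\mathbb E\big[g_{i_k}(x^k)\mid\text{past}\big]\ge\sigma^2\|e^k\|^2.$$

The following values for the rules of [1] are immediate from their definitions. Minima are over unit vectors $v\in V$, and $u$ is the uniform distribution.

| Sampling rule | Spectral constant |
|---|---|
| Fixed probabilities $p_i>0$ | $\sigma_p^2=\min_v\sum_ip_i\Vert Z_iv\Vert^2$ |
| Max-distance | $\sigma_\infty^2=\min_v\max_i\Vert Z_iv\Vert^2$ |
| Proportional to the sketched loss | $\sigma_u^2$ |
| Capped | $\theta\sigma_\infty^2+(1-\theta)\sigma_p^2$ |
| Sketch Motzkin with uniform sample $\tau$ | $\min_v\mathbb E\max_{i\in\tau}\Vert Z_iv\Vert^2\ge\sigma_u^2$ |

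Combining this with (3.1) gives the next lemma.

**Lemma 3.2.** *Suppose that $h(z)\le2\Lambda\|e\|^2$ whenever $h(z)\le D_0$. Then a rule with spectral constant $\sigma^2$ satisfies*

$$\mathbb ED_k\le\Big(1-\frac{\mu\sigma^2}{4\Lambda}\Big)^kD_0.$$

*By (3.2), one may take $\Lambda=\Theta$.*

## 4 Convergence analysis

### 4.1 Almost every right-hand side

We first show that calmness and linear regularity need not be assumed outside a null set.

**Theorem 4.1.** *For every strongly convex $f$ and every $A$, the following statements hold for Lebesgue-almost every $b\in\mathcal R(A)$.*

1. *SBP converges linearly in expectation, from every $z^0\in V$ and for every rule with a positive spectral constant.*
2. *There is a positive definite operator $B$ on $V$ such that*
$$e^{k+1}=\Pi_{i_k}e^k+o(\|e^k\|)\qquad\text{as }e^k\to0,$$
*where $\Pi_i$ is the $B$-orthogonal projector of $V$ onto $V\cap\ker Z_i$.*

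The map $e\mapsto\Pi_ie$ is the error recursion of sketch-and-project in the $B$-norm.

*Proof.* We use Alexandrov's theorem in its subdifferential form [17, Theorems 13.2 and 13.51]. For almost every $c$, we have $\partial F(c)=\{\bar z\}$, and there is a symmetric $B$ such that

$$z-\bar z=Be+o(\|e\|)\qquad\text{for }z\in\partial F(c+e).$$

Strong convexity gives $B\succeq\mu I$. There is thus an $r>0$ such that $h(z)\le\langle z-\bar z,e\rangle\le(\|B\|+1)\|e\|^2$ when $\|e\|\le r$. If $\|e\|>r$ and $h(z)\le D_0$, then $h(z)\le D_0\|e\|^2/r^2$. So Lemma 3.2 applies with a finite $\Lambda$, which proves the first statement.

Next, $\frac\mu2\|e^{k+1}\|^2\le D_{k+1}\le D_k\le2\Lambda\|e^k\|^2$, so $e^{k+1}=O(\|e^k\|)$. Since $z^{k+1}-z^k\in V_{i_k}$, we obtain

$$e^{k+1}-e^k\in B^{-1}V_{i_k}+o(\|e^k\|).$$

Now apply $\Pi_{i_k}$. It annihilates $B^{-1}V_{i_k}$, and it fixes $e^{k+1}$ because $Z_{i_k}e^{k+1}=0$. ∎

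### 4.2 The distribution of the growth constant

From now on,

$$f(x)=\tfrac12\|x\|^2+\psi(x),\qquad\psi\text{ convex},\qquad\psi(x)-\psi(y)\le N(x-y),\tag{4.1}$$

where $N$ is a seminorm that does not vanish identically on $V$. Thus $\mu=1$. The dual ball $C=\{\xi:\langle\xi,\cdot\rangle\le N\}$ is compact, convex and symmetric. For a compact convex set $K$, define

$$G(K)=\mathbb E\min_{\zeta\in K}\exp\big(-\langle\omega,\zeta\rangle-\tfrac12\|\zeta\|^2\big),\qquad w(K)=\mathbb E\max_{\zeta\in K}\langle\omega,\zeta\rangle.$$

**Theorem 4.2.** *Assume (4.1). Let $A$ and $x^\circ$ be arbitrary, let $\rho>0$, and let $b=A(x^\circ+\rho\omega)$. For every $t>0$,*

$$\mathbb P(\Theta\le1+t)\ \ge\ G\Big(\frac{C}{\rho t}\Big)\ \ge\ 1-\frac{2\,\mathbb EN(\omega)}{\rho t}.\tag{4.2}$$

*If $C$ is a polytope, the first inequality is an equality for all $t$ when $A=I$, $\psi=N$ and $x^\circ=0$.*

The proof uses two lemmas. The first measures the set of points at which a convex function can be touched from above.

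**Lemma 4.1.** *Let $\varphi$ be a finite convex function on a Euclidean space $V$, with all subgradients in a compact convex set $K$. Let $M\succ0$. Let $E_M$ be the set of $c$ for which some $\xi$ satisfies*

$$\varphi(u)\le\varphi(c)+\langle\xi,u-c\rangle+\tfrac12\|u-c\|_M^2\qquad\text{for all }u\in V.\tag{4.3}$$

*If $c$ is Gaussian with any mean and covariance $\rho^2I$, then $\mathbb P(c\in E_M)\ge G(M^{-1}K/\rho)$.*

*Proof.* If (4.3) holds and $\zeta\in\partial\varphi(c)$, then $\langle\zeta-\xi,d\rangle\le\frac12\|d\|_M^2$ for all $d$, so $\zeta=\xi$. Hence $\xi=\xi(c)$ is the unique subgradient at $c$, and it lies in $K$. By compactness of $K$, the set $E_M$ is closed. Define

$$T(c)=c-M^{-1}\xi(c),\qquad c\in E_M.$$

*The map $T$ is onto $V$.* Given $v\in V$, the function $\varphi(u)-\frac12\|u-v\|_M^2$ attains its maximum at some point $c$, because $\varphi$ is Lipschitz. Maximality is exactly (4.3) with $\xi=M(c-v)$. Thus $T(c)=v$.

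*The map $T$ is nonexpansive in the $M$-norm.* Let $c,c'\in E_M$ have subgradients $\xi,\xi'$, and put $u=c+M^{-1}(\xi'-\xi)$. Bound $\varphi(u)$ from below by the tangent at $c'$ and from above by (4.3). This gives

$$\varphi(c')+\langle\xi',c-c'\rangle+\tfrac12\|\xi-\xi'\|_{M^{-1}}^2\le\varphi(c).$$

Adding the same inequality with $c$ and $c'$ exchanged yields $\|\xi-\xi'\|_{M^{-1}}^2\le\langle\xi-\xi',c-c'\rangle$. Therefore

$$\|T(c)-T(c')\|_M^2=\|c-c'\|_M^2-2\langle\xi-\xi',c-c'\rangle+\|\xi-\xi'\|_{M^{-1}}^2\le\|c-c'\|_M^2.$$

By Kirszbraun's theorem, $T$ extends to a map on $V$ that is nonexpansive in the $M$-norm. Its Jacobian satisfies $|\det DT|\le1$ almost everywhere. Let $\nu$ be the density of $c$. The area formula [18] gives

$$\int_{E_M}\nu\ \ge\int_{E_M}\nu\,|\det DT|=\int_V\ \sum_{c\in E_M:\,T(c)=v}\nu(c)\,dv\ \ge\int_V\min_{\xi\in K}\nu(v+M^{-1}\xi)\,dv.\tag{4.4}$$

For $v=\mathbb Ec+\rho\omega$, we have $\nu(v+\rho\zeta)/\nu(v)=\exp(-\langle\omega,\zeta\rangle-\frac12\|\zeta\|^2)$. So the last integral equals $G(M^{-1}K/\rho)$. ∎

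The second lemma is what removes the matrix from the estimate.

**Lemma 4.2.** *Let $K\subset\mathbb R^n$ be compact and convex.*

1. *$G(PK)\ge G(K)$ for every orthogonal projector $P$.*
2. *If $K=-K$, then $G(K)\ge1-2w(K)$.*
3. *$G([-a,a]^n)=\mathbb P(\min_j|\omega_j|\ge a)$.*

*Proof.* For fixed $\zeta$, integrating over $(I-P)\omega$ gives

$$\mathbb E\big[e^{-\langle\omega,\zeta\rangle-\|\zeta\|^2/2}\,\big|\,P\omega\big]=e^{-\langle\omega,P\zeta\rangle-\|P\zeta\|^2/2}.$$

A minimum of conditional expectations is at least the conditional expectation of the minimum. This proves the first statement.

For the second, write $w=w(K)$ and $L=\max_{\zeta\in K}\|\zeta\|$. We may assume $w\le1$. By symmetry, $w\ge\sqrt{2/\pi}\,L$, so $L^2/2\le\pi w^2/4\le w$. Jensen's inequality gives $G(K)\ge e^{-w-L^2/2}\ge1-2w$.

For the third, the minimum factorizes over the coordinates, and $\mathbb Ee^{-a|\omega_1|-a^2/2}=\mathbb P(|\omega_1|\ge a)$. ∎

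*Proof of Theorem 4.2.* Under (4.1), the value function splits as

$$F(u)=\tfrac12\|u\|^2+\varphi(u),\qquad\varphi(u)=\min_{v\in V^\perp}\big\{\tfrac12\|v\|^2+\psi(u+v)\big\}.$$

The function $\varphi$ is convex, and $\varphi(u)-\varphi(u')\le N(u-u')$ on $V$. By the Hahn–Banach theorem, its subgradients lie in $PC$.

The point $c=Px^\circ+\rho P\omega$ is Gaussian on $V$ with covariance $\rho^2I$. If $c\in E_{tI}$, then (3.3) holds with $M=(1+t)I$, so $\Theta\le1+t$. The converse holds wherever $\varphi$ is differentiable, by Lemma 3.1. Lemmas 4.1 and 4.2 now give

$$\mathbb P(\Theta\le1+t)=\mathbb P(c\in E_{tI})\ge G\Big(\frac{PC}{\rho t}\Big)\ge G\Big(\frac{C}{\rho t}\Big).$$

Since $w(C)=\mathbb EN(\omega)$, this proves (4.2).

For the equality case, let $A=I$, $x^\circ=0$ and $\varphi=N=\max_l\langle\xi_l,\cdot\rangle$, where the $\xi_l$ are the vertices of $C$. A point $c\in E_{tI}$ maximizes $N(u)-\frac t2\|u-v\|^2$ for $v=T(c)$. The function $\langle\xi_l,u\rangle-\frac t2\|u-v\|^2$ has the unique maximizer $v+\xi_l/t$, with value $\frac t2(\|v+\xi_l/t\|^2-\|v\|^2)$. Hence

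$$E_{tI}\subset\bigcup_l\,(Y_l+\xi_l/t),$$

where $Y_l$ is the set of $v$ for which the index $l$ maximizes $\|v+\xi_l/t\|$.

The sets $Y_l$ cover $\mathbb R^n$ and overlap only in null sets. A convex function on $C$ attains its maximum at a vertex, and $\nu$ is centered. So $\nu(v+\xi_l/t)=\min_{\xi\in C}\nu(v+\xi/t)$ for $v\in Y_l$. Consequently,

$$\mathbb P(c\in E_{tI})\le\sum_l\int_{Y_l}\nu(v+\xi_l/t)\,dv=G\Big(\frac C{\rho t}\Big).\qquad∎$$

### 4.3 Convergence of SBP with random data

In the next theorem, the probability refers to $b$, and $\mathbb ED_k$ is the expectation over the sampling for that $b$.

**Theorem 4.3.** *Assume (4.1), and let $0<\delta<1$. Each of the following statements holds with probability at least $1-\delta$.*

1. *Let $b=A(x^\circ+\rho\omega)$. Every adaptive or non-adaptive rule with spectral constant $\sigma^2$ achieves $\mathbb ED_k\le\varepsilon D_0$, for all $\varepsilon\in(0,1)$, once*
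$$k\ge\frac4{\sigma^2}\Big(1+\frac{2\,\mathbb EN(\omega)}{\rho\delta}\Big)\ln\frac1\varepsilon.$$
2. *For the same $b$ and fixed probabilities $p$, let $W=\sum_ip_iZ_i$. Then it suffices that*
$$k\ge4\Big(\frac1{\sigma_p^2}+\frac{2\,\mathbb EN(W^\dagger\omega)}{\rho\delta}\Big)\ln\frac1\varepsilon.$$
3. *Let $A$ have full row rank, and let $b=b^\circ+\rho\omega$ with $b^\circ\in\mathbb R^m$ arbitrary. Then (1.3) holds for all $z\in V$ with*
$$\frac1\gamma=2\|A^\dagger\|^2+\frac{4\,\mathbb EN(A^\dagger\omega)}{\rho\delta}.$$

*Proof.* The first statement follows from Theorem 4.2 and Lemma 3.2.

For the second, apply Lemma 4.1 with $M=tW$ and $t=2\mathbb EN(W^\dagger\omega)/(\rho\delta)$. The set $M^{-1}PC/\rho=W^\dagger C/(\rho t)$ has width $w=\delta/2$. So $c\in E_M$ with probability at least $1-\delta$. Since $I\preceq\sigma_p^{-2}W$ on $V$, inequality (3.3) then holds with the operator $(\sigma_p^{-2}+t)W$. Lemma 3.1 gives

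$$h(z)\le2(\sigma_p^{-2}+t)\sum_ip_i\,g_i(x),$$

and (3.1) finishes the argument.

For the third, apply Lemma 4.1 on $\mathbb R^m$ to $\varphi\circ A^\dagger$, whose subgradients lie in $(A^\dagger)^\top C$. Take $M=tI$ with $t=2\mathbb EN(A^\dagger\omega)/(\rho\delta)$. With probability at least $1-\delta$, inequality (3.3) holds with the operator $(\|A^\dagger\|^2+t)A^\top A$. Now use Lemma 3.1 and $Ae=Ax-b$. ∎

In the second bound, the term containing $1/\rho$ averages over the spectrum of $W$. For example, $\mathbb E\|W^\dagger\omega\|_1\le\sqrt n\,\|W^\dagger\|_{\mathrm F}$, and this can be smaller than $n/\sigma_p^2$ by a factor of order $\sqrt n$.

## 5 Applications

### 5.1 Randomized sparse Kaczmarz method

Let $f(x)=\frac12\|x\|^2+\lambda\|x\|_1$. Then $x=S_\lambda(z)$ is soft thresholding, and $C=[-\lambda,\lambda]^n$.

No bound on $\Theta$ in terms of the singular values of $A$ and $|\bar x|_{\min}$ can hold for all $b$. To see this, take

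$$A=\begin{pmatrix}1&1&0\\ \epsilon&-\epsilon&1\end{pmatrix},\qquad b=\begin{pmatrix}2\\0\end{pmatrix},\qquad0<\epsilon\le1.$$

The singular values lie in $[1,2]$. We have $\bar x=(1,1,0)$ and $\mathcal Z=\{\bar z\}$ with $\bar z=(1+\lambda)\bar x$. For small $t$, $h(\bar z+t(\epsilon,-\epsilon,1))=\epsilon^2t^2$, so $\Theta\ge1/(2\epsilon^2)$.

Theorem 4.2 and Lemma 4.2(3) show that such data are rare for every matrix.

**Theorem 5.1.** *Let $A$ and $x^\circ$ be arbitrary, and let $b=A(x^\circ+\rho\omega)$. Then*

$$\mathbb P(\Theta>1+t)\le\mathbb P\Big(\frac{\lambda}{\rho\min_j|\omega_j|}>t\Big)\le\sqrt{\frac2\pi}\,\frac{n\lambda}{\rho t}.$$

*The first inequality is an equality when $A$ has full column rank and $x^\circ=0$.*

The equality case uses that $\Theta$ depends on $(A,b)$ only through $(V,c)$.

Sampling rows with probabilities proportional to $\|A_{i:}\|^2$ gives $\sigma_p^{-2}=\|A\|_{\mathrm F}^2\|A^\dagger\|^2$. So, with probability at least $1-\delta$, the randomized sparse Kaczmarz method achieves $\mathbb ED_k\le\varepsilon D_0$ once

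$$k\ge4\|A\|_{\mathrm F}^2\|A^\dagger\|^2\Big(1+\frac{n\lambda}{\rho\delta}\Big)\ln\frac1\varepsilon.\tag{5.1}$$

The matrix enters only through the condition number of the ordinary Kaczmarz method. Neither factor of (1.4) appears.

Very sparse solutions correspond to a null set of right-hand sides, so they need a separate argument. We now randomize only the nonzero entries, as in the experiments of [1].

**Theorem 5.2.** *Let $A$ be arbitrary, and let $J$ be a set of $s\ge1$ indices. Let $x^\natural_j=x^\circ_j+\rho\omega_j$ for $j\in J$ and $x_j^\natural=0$ otherwise, and put $b=Ax^\natural$. With probability at least $1-\delta$, either $\bar x\ne x^\natural$ or*

$$\Theta\le4ns^2\Big(2+\frac{\|\bar x\|_\infty}{\lambda}\Big)^2\Big(1+\frac{2s\lambda}{\rho\delta}\Big)^3.$$

Thus, outside an event of probability $\delta$, whenever SBP converges to the planted vector it does so with a polynomial growth constant. No incoherence or restricted isometry assumption is made.

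*Proof.* Put $\eta=\rho\delta/(2s)$, $\kappa=1+\lambda/\eta$ and $y=x_J^\natural+\lambda\operatorname{sign}(x_J^\natural)$. Define the nonrandom convex set

$$K=\{z_J:\ z\in V,\ \|z_{J^c}\|_\infty\le\lambda\}.$$

If $\bar x=x^\natural$, then $\partial f(\bar x)=Q:=\{y\}\times[-\lambda,\lambda]^{J^c}$. Since $\mathcal Z=Q\cap V$ is nonempty, $y\in K$.

*The exceptional event.* The coordinates of $x_J^\natural$ are independent with densities at most $1/(2\rho)$, and the same is true of $y$. For each $j\in J$, we have $\mathbb P(|x_j^\natural|<\eta)\le\eta/\rho$.

Given the other coordinates of $y$, the section of $K$ in direction $j$ is an interval. So the probability that $y$ lies in $K$ but can leave it by a shift of $\pm\eta$ in direction $j$ is also at most $\eta/\rho$.

These $2s$ events have total probability at most $\delta$. Assume that none occurs and that $\bar x=x^\natural$. By convexity, $K$ contains the Euclidean ball of radius $r=\eta/\sqrt s$ about $y$.

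*Growth away from $Q$.* The function $h$ is a sum over coordinates. For $j\notin J$, the summand is $\frac12S_\lambda(z_j)^2$. For $a>0$ and all real $u$, we have $|u|\le u+(u-a)^2/(2a)$. Conjugating as in Lemma 3.1, the summand for $j\in J$ is therefore at least $(z_j-y_j)^2/(2\kappa)$. Hence

$$\operatorname{dist}(z,Q)^2\le2\kappa\,h(z).\tag{5.2}$$

*From $Q$ to $\mathcal Z$.* We use Robinson's convex combination argument [19]. Let $z\in V$, and put $\epsilon=\operatorname{dist}(z,Q)$ and $R=1+\|y\|/\lambda$. The point $z'=\lambda z/(\lambda+\epsilon)$ satisfies $\|z'_{J^c}\|_\infty\le\lambda$. With $d=z'_J-y$, we have

$$\|d\|\le R\epsilon,\qquad\|z-z'\|\le\epsilon\,\frac{\|y\|+\lambda\sqrt n+\epsilon}{\lambda+\epsilon}\le\sqrt n\,R\epsilon.$$

If $d=0$, put $\bar z=z'$. Otherwise choose $z''\in V$ with $z''_J=y-rd/\|d\|$ and $\|z''_{J^c}\|_\infty\le\lambda$, and put

$$\bar z=\frac{rz'+\|d\|z''}{r+\|d\|}.$$

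In both cases $\bar z\in\mathcal Z$ and $\|\bar z-z'\|\le\|d\|(1+2\lambda\sqrt n/r)$. Therefore

$$\operatorname{dist}(z,\mathcal Z)\le R\epsilon\,\big(\sqrt n+1+2\sqrt{ns}\,\lambda/\eta\big)\le2\sqrt{ns}\,\kappa R\epsilon.$$

Combining this with (5.2) and $R\le\sqrt s\,(2+\|\bar x\|_\infty/\lambda)$ proves the claim. ∎

### 5.2 Other generating functions

Theorems 4.2 and 4.3 apply to every seminorm $\psi=N$. The following bounds on $\mathbb EN(\omega)$ come from the Cauchy–Schwarz inequality.

| Structure | Regularizer $\psi$ | Bound on $\mathbb EN(\omega)$ |
|---|---|---|
| Groups of sizes $n_l$ | $\lambda\sum_l\Vert x_{(l)}\Vert$ | $\lambda\sum_l\sqrt{n_l}$ |
| Analysis sparsity, total variation | $\lambda\Vert Lx\Vert_1$ | $\lambda\sum_j\Vert L_{j:}\Vert$ |
| Low rank, $X\in\mathbb R^{n_1\times n_2}$, $n_1\le n_2$ | $\lambda\Vert X\Vert_*$ | $\lambda n_1\sqrt{n_2}$ |

The last row gives an explicit linear rate for nuclear norm regularized matrix equations with perturbed data. It requires no constraint qualification.

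## 6 Worst-case performance

Theorem 5.1 is sharp for $\Theta$. We now show that the iteration count (5.1) is also tight up to its logarithm, even with exact steps.

Let $n$ be even, and let $A$ be block diagonal with blocks $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Let $\bar x=\rho\omega$ and $b=A\bar x$. For $\lambda\ge\rho$ and fixed $\delta$, the bound (5.1) is of order $(n^2\lambda/\rho)\ln(1/\varepsilon)$.

**Theorem 6.1.** *On this system, run the sparse Kaczmarz method with exact steps, uniform sampling and $z^0=0$. With probability at least $1/10$ over $\omega$ and the sampling,*

$$\|x^k-\bar x\|\ge\frac{\rho}{10n}\qquad\text{for all }k\le\frac{n^2\lambda}{8\rho}.$$

*Proof.* Let $\eta=\min_j|\bar x_j|$. The blocks evolve independently, so consider the block containing this smallest entry. Signed permutations of its two coordinates preserve $f$ and the pair of row directions. We may therefore assume that its solution is $(a,\eta)$ with $a>\eta>0$.

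Suppose that the first step in this block uses the row $(1,-1)$, which has probability $1/2$. This step gives

$$z=\Big(\lambda+\frac{a-\eta}2,\ -\lambda-\frac{a-\eta}2\Big).$$

Repeating a row changes nothing. After $l$ changes of row, with $1\le l\le\lambda/\eta$, we have

$$z=\big(\lambda+a+(-1)^{l+1}\eta,\ -\lambda+2l\eta\big).$$

Indeed, this point differs from its predecessor by a multiple of the selected row, and its image $S_\lambda(z)=(a+(-1)^{l+1}\eta,\,0)$ satisfies the selected equation. It is the only such point, because $h$ is strictly convex along that row near it.

Hence the second coordinate of $x$ stays nonpositive, and the error stays at least $\eta$, while the block has received at most $\lambda/\eta$ steps. Among the first $k\le n\lambda/(8\eta)$ iterations, the block receives $2k/n\le\lambda/(4\eta)$ steps in expectation. By Markov's inequality, it receives more than $\lambda/\eta$ with probability at most $1/4$.

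So, given $\omega$, with probability at least $1/4$ the error is at least $\eta$ for all $k\le n\lambda/(8\eta)$.

Finally, $\mathbb P(|\omega_1|\le1/n)\ge0.7/n$ for $n\ge2$, which gives $\mathbb P(\eta\le\rho/n)\ge1-e^{-0.7}>1/2$. Also $\mathbb P(\eta<\rho/(10n))\le0.08$. Thus $\rho/(10n)\le\eta\le\rho/n$ with probability at least $0.4$, and the claim follows. ∎

## 7 Conclusion

For almost every right-hand side, SBP converges linearly with no regularity assumption on its generating function. For Lipschitz regularizers and Gaussian perturbations, the growth constant obeys a sharp distributional bound that is independent of the matrix. This gives polynomial smoothed complexity for all the sampling rules of Section 3.2, and for sparse Kaczmarz the bound is tight up to a logarithm.

We do not claim that the exponents in Theorem 5.2 are optimal. Their sharp values, and an analogue of that theorem for planted low-rank matrices, remain open.
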